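\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\toP}{\overset{\mathbb{P}}{\to}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\tr}{tr}

\title{An exact Kolmogorov--Feller weak law for the Fr\'echet mean in pinched negative curvature, with partial extensions to non-compact symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
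\maketitle

\begin{abstract}
We give a necessary and sufficient condition for the weak law of large numbers for Fr\'echet means of i.i.d.\ data on Hadamard manifolds of pinched negative curvature, such as hyperbolic spaces. No symmetry or moment of the distribution is assumed. On non-compact symmetric spaces of any rank, we weaken the sufficient conditions of Lee and Jung for independent data, and we obtain an exact criterion for i.i.d.\ data with non-degenerate tail directions. Their conjecture that the Kolmogorov--Feller tail condition is not necessary is confirmed on every such space that is not flat.
\end{abstract}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ real random variables with sample means $\bar X_n$. The theorem of Kolmogorov and Feller \citep[Sections VII.7 and XVII.2a]{feller} states that
\begin{equation}\label{eq:KF}
\bar X_n-c_n\toP 0\ \text{ for some constants } c_n
\quad\text{if and only if}\quad \lim_{t\to\infty}t\,\PP(|X|>t)=0 .
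\end{equation}
Convergence to a given number $\mu$ holds exactly when, in addition, $\E[X1_{|X|\le t}]\to\mu$. In particular, the weak law fails for tails of Cauchy type.

For data on a Hadamard manifold $(M,d)$, the role of $\bar X_n$ is played by the sample Fr\'echet mean
\[
\mu_n=\operatorname*{argmin}_{p\in M}\sum_{i=1}^n d^2(p,X_i).
\]
It obeys the strong law under a finite first moment \citep{sturm,schotz22}, and \citet{kendall} studied its limit behavior for non-identically distributed data. \citet{leejung} went below the first moment. On a non-compact symmetric space, for a distribution that is geodesically symmetric about $\mu$, they proved that $n\PP(d(\mu,X)>n)\to0$ implies $\mu_n\toP\mu$, together with a version for independent data. They conjectured that the converse can fail, and asked for a counterexample or a nonlinear converse theorem.

Variance bounds for $\mu_n$ are now available in arbitrary Hadamard spaces \citep{brunel,boukhateb,schotz26}. Applied to truncated data, Theorem 3.1 of \citet{schotz26} already removes the symmetry assumption from the theorem of Lee and Jung, if $\mu$ is replaced by truncated means. These bounds hold equally in Euclidean space, so they cannot go beyond the Euclidean tail condition. To our knowledge, the tail condition that actually governs the weak law in a curved space has not been identified.

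We identify it for i.i.d.\ data when the curvature lies between two negative constants. Theorem~\ref{thm:exact} is an equivalence of the form \eqref{eq:KF}, valid for every distribution, with explicit centers $c_n$. Theorems~\ref{thm:indep} and~\ref{thm:rank} also cover non-compact symmetric spaces of any rank. They contain the two parts of Theorem 1 of \citet{leejung} and supply a necessary condition for all i.i.d.\ data. Corollary~\ref{cor:conj} proves the conjecture on every such space that is not flat. In higher rank, our conditions for i.i.d.\ data match under a non-degeneracy assumption, but not for every distribution.

The mechanism is simple. In hyperbolic space, an observation at distance $R_i$ in direction $U_i$ pulls on the mean with force $R_iU_i$. It also adds about $R_i$ to the Hessian of the objective function in the directions orthogonal to $U_i$. For isotropic data, $\mu_n$ therefore resembles $\sum R_iU_i/\sum R_i$ rather than $\sum R_iU_i/n$. Such ratios, and the related ratio $\max R_i/\sum R_i$, were studied by \citet{breiman} and \citet{obrien}. Under moment assumptions, the damping effect of the Hessian is familiar from central limit theory \citep{bp,kendall,pennec}. Without a first moment the damping can be unbounded, and it changes the tail condition.

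\section{Curvature-corrected weak laws of large numbers for Fr\'echet means}

Throughout, $M$ is a $k$-dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of non-positive sectional curvature. Sample Fr\'echet means exist and are unique \citep[Proposition 4.3]{sturm}. We always assume that $M$ belongs to one of two classes.
\begin{itemize}
\item $M$ is a \emph{non-compact symmetric space}. As in \citet{leejung}, a Euclidean factor is allowed.
\item $M$ is \emph{pinched}: $k\ge2$ and the sectional curvatures lie in $[-\kappa^2,-a^2]$ for some $0<a\le\kappa$.
\end{itemize}
The real, complex and quaternionic hyperbolic spaces and the octonionic hyperbolic plane belong to both. In either class we fix $\kappa>0$ such that the curvature is at least $-\kappa^2$. We write $|\cdot|$ for the Riemannian norm and $s\wedge t=\min(s,t)$, and we identify quadratic forms with symmetric operators.

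Let $H_{p,x}$ be the Hessian of $\frac12d^2(\cdot,x)$ at $p$. For $y,u\in T_pM$, put
\[
q(y,u)=\frac{|y|^2|u|^2-\ip yu^2}{|y|},\qquad q(0,u)=0,
\]
so that $q(y,u)=|y|\sin^2\angle(y,u)$ when $|u|=1$. The Hessian comparison theorem and the bounds $(1+s)/2\le s\coth s\le1+s$ give, for $y=\Log_px$ and $|u|=1$,
\begin{equation}\label{eq:hess}
1\le H_{p,x}(u)\le1+\kappa\, q(y,u),\qquad\text{and}\qquad
H_{p,x}(u)\ge\tfrac12\{1+a\,q(y,u)\}\ \text{ if $M$ is pinched.}
\end{equation}

In place of truncated means we use the Huber means of \citet{huber}. Let $\psi_t(y)=y\min(1,t/|y|)$ be the projection of a tangent vector onto the ball of radius $t$.

\begin{definition}
A \emph{Huber mean} at level $t>0$ of an $M$-valued random variable $X$ is a point $b_t$ with $\E[\psi_t(\Log_{b_t}X)]=0$.
\end{definition}

Given a reference point $o\in M$, let
\[
R=d(o,X),\qquad L(t)=1+\E[R\wedge t].
\]
By dominated convergence, $L(t)/t\to0$.

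\begin{proposition}\label{prop:huber}
For every distribution of $X$ there is a $t_0$ such that, for $t\ge t_0$, the Huber mean $b_t$ exists, is unique, depends continuously on $t$, and satisfies $d(o,b_t)\le2L(t)<t/2$.
\end{proposition}

Existence and uniqueness of Huber means are studied in \citet{huber}; Appendix~\ref{app:huber} has a short proof of the form needed here. For $t\ge t_0$ and $u\in T_{b_t}M$, define
\[
Z^{(t)}=\psi_t(\Log_{b_t}X),\qquad
\Sigma_t(u)=\E\ip{Z^{(t)}}u^2,\qquad
A_t(u)=|u|^2+\E\, q(Z^{(t)},u),
\]
and let $\alpha(t)=\min_{|u|=1}A_t(u)$.

\begin{theorem}\label{thm:exact}
Let $M$ be pinched, and let $X,X_1,X_2,\ldots$ be i.i.d.\ with an arbitrary distribution.
\begin{enumerate}
\item[(i)] There are non-random points $c_n\in M$ with $d(\mu_n,c_n)\toP0$ if and only if
\begin{equation}\label{eq:crit}
\eta(t):=\max_{|u|=1}\frac{\Sigma_t(u)}{t\,A_t(u)}\longrightarrow0\qquad\text{as }t\to\infty.
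\end{equation}
In that case one can take $c_n=b_{t_n}$, where $t_n\ge t_0$ is any solution of $n\alpha(t)=8kt$. Solutions exist for all large $n$.
\item[(ii)] For $\mu\in M$, we have $\mu_n\toP\mu$ if and only if \eqref{eq:crit} holds and $b_t\to\mu$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

The mean in a product is computed factor by factor. Hence Theorem~\ref{thm:exact} and \eqref{eq:KF} also settle the i.i.d.\ weak law on every finite product of Euclidean and pinched manifolds.

Call $X$ \emph{geodesically symmetric} about $\mu$ if $\Log_\mu X$ and $-\Log_\mu X$ have the same distribution. In that case $b_t=\mu$. Take $o=\mu$, and let $\theta_u$ be the angle between $\Log_\mu X$ and $u$. Then Theorem~\ref{thm:exact} says that, on a pinched manifold,
\begin{equation}\label{eq:symm}
\mu_n\toP\mu\quad\text{if and only if}\quad
\max_{|u|=1}\ \frac{t\,\E[\cos^2\theta_u\,1_{R>t}]}{1+\E[(R\wedge t)\sin^2\theta_u]}\longrightarrow0 .
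\end{equation}
Indeed, the numerator in \eqref{eq:symm} is at most $\Sigma_t(u)/t$. Conversely, $\Sigma_t(u)=2\int_0^ts\,\E[\cos^2\theta_u1_{R>s}]\,ds$, and the denominator $A_t(u)$ is non-decreasing in $t$ and at least $1$. Deleting the expectation from the denominator in \eqref{eq:symm} gives back the Kolmogorov--Feller tail condition.

We turn to independent data, on either class of manifolds. Fix $o\in M$ and $t_n\in(0,\infty]$. Let $\overline X_{n,i}=X_i$ if $d(o,X_i)\le t_n$, and $\overline X_{n,i}=o$ otherwise. Put $V_n=\sum_{i\le n}\E\, d^2(o,\overline X_{n,i})$, which is assumed finite if $t_n=\infty$. Let $m_n$ minimize $p\mapsto\sum_{i\le n}\E\, d^2(p,\overline X_{n,i})$, and set
\[
\Lambda_n=\min_{|u|=1}\sum_{i=1}^n\E\, H_{m_n,\overline X_{n,i}}(u)\ \ge\ n .
\]

\begin{theorem}\label{thm:indep}
Let $M$ be a non-compact symmetric space or pinched, and let $X_1,X_2,\ldots$ be independent.
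\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on $M$, such that for $0<\epsilon<1$,
\[
\PP\{d(\mu_n,m_n)>\epsilon\}\le\sum_{i=1}^n\PP\{d(o,X_i)>t_n\}+\frac{C\,V_n}{\epsilon^2\Lambda_n^2}.
\]
\item[(ii)] Suppose that every $X_i$ is geodesically symmetric about $\mu$. Then $\mu_n\toP\mu$ whenever
\[
\Delta_n:=\max_{|u|=1}\frac{\{\sum_{i\le n}\ip{\Log_\mu X_i}u^2\}^{1/2}}{\sum_{i\le n}H_{\mu,X_i}(u)}\toP0 .
\]
If $M$ is pinched, this condition is also necessary.
\end{enumerate}
\end{theorem}

Under symmetry about $o=\mu$ we have $m_n=\mu$. Theorem 1(i) of \citet{leejung}, whose reference point can be moved to $\mu$ by their Lemma 2, follows on taking $t_n=n$ and replacing $\Lambda_n$ by its lower bound $n$.

For i.i.d.\ data in any rank, take $o=\mu$ and define
\[
F(t)=t\,\PP(R>t)+\big|\E[\Log_\mu X\,1_{R\le t}]\big|,\qquad
\lambda(t)=1+\min_{|u|=1}\E[\{H_{\mu,X}(u)-1\}1_{R\le t}].
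\]
The Euclidean criterion for $\mu_n\toP\mu$ is $F(t)\to0$. By \eqref{eq:hess}, $\lambda$ is non-decreasing and $1\le\lambda(t)\le1+\kappa L(t)$. We say that the tail directions are \emph{non-degenerate} if $\liminf_{t\to\infty}\lambda(t)/L(t)>0$.

\begin{theorem}\label{thm:rank}
Let $M$ be a non-compact symmetric space or pinched, let $\mu\in M$, and let $X,X_1,X_2,\ldots$ be i.i.d.\ with an arbitrary distribution. Then
\[
\frac{F(t)}{\lambda(t)}\to0\quad\Longrightarrow\quad\mu_n\toP\mu\quad\Longrightarrow\quad\frac{F(t)}{L(t)}\to0 .
\]
If the tail directions are non-degenerate, the three statements are equivalent.
\end{theorem}

In particular, $\mu_n\toP\mu$ always forces
\begin{equation}\label{eq:SV}
\frac{t\,\PP(R>t)}{1+\E[R\wedge t]}\longrightarrow0,
\end{equation}
which says that $L$ is slowly varying. On a non-flat symmetric space, nothing more can be deduced about $R$.

\begin{corollary}\label{cor:conj}
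Let $M$ be a non-compact symmetric space that is not flat, let $\mu\in M$, and let $R\ge0$ be a random variable. Then \eqref{eq:SV} holds if and only if there is an $X$, geodesically symmetric about $\mu$ and with $d(\mu,X)$ distributed as $R$, whose i.i.d.\ samples satisfy $\mu_n\toP\mu$.
\end{corollary}

The tail $\PP(R>t)=1/t$ satisfies \eqref{eq:SV}. Thus the converse of Theorem 1(ii) of \citet{leejung}, which is true in flat spaces (their Theorem 2), is false in all other non-compact symmetric spaces.

Theorem~\ref{thm:exact} is proved in Appendix~\ref{app:exact}, Theorems~\ref{thm:indep} and~\ref{thm:rank} in Appendix~\ref{app:rank}, and Corollary~\ref{cor:conj} in Appendix~\ref{app:ex}. The proofs rest on the following deterministic estimate. Part (a) follows the argument for Lemma 1 of \citet{leejung}, but keeps the Hessian. Part (b) is a substitute for the reverse inequality that they discuss.

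\begin{lemma}\label{lem:key}
There is a constant $C_0\ge1$, depending only on $M$, with the following property. Let $p,x_1,\ldots,x_n\in M$, let $\mu_n$ be the Fr\'echet mean of the $x_i$, and put $g=\sum_i\Log_px_i$ and $\cH=\sum_iH_{p,x_i}$.
\begin{enumerate}
\item[(a)] If $\mu_n\ne p$ and $v$ is the unit vector at $p$ pointing to $\mu_n$, then
\[
d(\mu_n,p)\wedge1\le C_0\,\frac{\ip gv}{\cH(v)} .
\]
\item[(b)] For every unit vector $u$ with $\ip gu>0$,
\[
d(\mu_n,p)\ge\frac1{2C_0}\,\frac{\ip gu}{|g|}\,\Big(1\wedge\frac{\ip gu}{\cH(u)}\Big).
\]
\end{enumerate}
\end{lemma}

One case is left open. On irreducible symmetric spaces of rank at least two, we do not have a criterion that covers every distribution with degenerate tail directions. The proof of Theorem~\ref{thm:exact} uses the fact that a distant observation enlarges the Hessian in all directions orthogonal to its own, and this fails along flats.

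\section{Examples}

The first three examples concern i.i.d.\ data. The details of all four are in Appendix~\ref{app:ex}.

\begin{example}[Independent radius and direction]\label{ex:polar}
Let $M$ be a non-compact symmetric space, and let $X=\Exp_\mu(RU)$, where $U$ is a random unit vector independent of $R\ge0$ with $\E U=0$. Let $M'$ be the smallest complete totally geodesic submanifold through $\mu$ whose tangent space contains $U$ almost surely. There is a dichotomy.
\begin{itemize}
\item If $M'$ has no Euclidean factor, then $\mu_n\toP\mu$ if and only if \eqref{eq:SV} holds.
\item If $M'$ has a Euclidean factor, then $\mu_n\toP\mu$ if and only if $t\,\PP(R>t)\to0$.
\end{itemize}
For instance, take the positive-definite matrices $\mathrm{Sym}^+(N)$, $N\ge2$, with the affine-invariant metric and $\mu=I_N$. Let $\PP(R>t)\sim(\log t)^\gamma/t$ with $\gamma\ge0$. If $U$ is uniform on the unit sphere of traceless symmetric matrices, then $\mu_n\toP I_N$, although $t\,\PP(R>t)\to\infty$ for $\gamma>0$. If $U$ is uniform on the unit sphere of all symmetric matrices, the weak law fails.
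\end{example}

\begin{example}[Cauchy tails near a geodesic]\label{ex:cauchy}
Let $M$ be pinched, let $X$ be geodesically symmetric about $\mu$, and suppose that $t\,\PP(R>t)$ stays between two positive constants for large $t$, where $R=d(\mu,X)$. Then
\[
\mu_n\toP\mu\quad\text{if and only if}\quad\E[R\sin^2\theta_u]=\infty\ \text{ for every unit vector }u.
\]
In the hyperbolic plane, let $\PP(R>t)=e/t$ for $t\ge e$ and $\Theta=(\log R)^{-\gamma}$ with $\gamma>0$. Let $\Log_\mu X=R(\pm\cos\Theta,\pm\sin\Theta)$, with independent fair signs. The weak law holds exactly when $\gamma\le1/2$, although the law of $R$ does not depend on $\gamma$.
\end{example}

\begin{example}[A limit without a center of symmetry]\label{ex:conformal}
In real hyperbolic space, let $X=\Exp_o(RU)$, where $R$ satisfies \eqref{eq:SV} and $\E R=\infty$. Let the unit vector $U$ be independent of $R$, with any atomless distribution. Write $\xi$ for the endpoint at infinity of the ray from $o$ with direction $U$, and $U_p$ for the unit vector at $p$ pointing to $\xi$. There is a unique point $\mu$ with $\E U_\mu=0$, the conformal barycenter of the law of $\xi$ \citep{douady}. Then $\mu_n\toP\mu$. The limit does not depend on the law of $R$.
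\end{example}

\begin{example}[Variances of arbitrary polynomial growth]\label{ex:gauss}
Let $M$ consist of the matrices of determinant one in $\mathrm{Sym}^+(N)$, $N\ge2$. Let $X_i=\exp(i^{\gamma/2}G_i)$, where the $G_i$ are independent standard Gaussian vectors in the space of traceless symmetric matrices. The conditions of \citet{leejung} hold only for $\gamma<1$. Theorem~\ref{thm:indep}(i) gives $\PP\{d(\mu_n,I_N)>\epsilon\}\le C_{N,\gamma}/(n\epsilon^2)$ for every $\gamma\ge0$ and $0<\epsilon<1$.
\end{example}

\appendix

\section{Proof of Proposition \ref{prop:huber}}\label{app:huber}

\begin{proof}
Let $\rho_t(r)=\int_0^r(s\wedge t)\,ds$ and $\Phi_t(p)=\E[\rho_t(d(p,X))-\rho_t(d(o,X))]$. The function $\rho_t$ is convex, increasing and $t$-Lipschitz. Hence $\Phi_t$ is finite, convex and continuously differentiable, with gradient $-\E\psi_t(\Log_pX)$. By dominated convergence, $\Phi_t(p)/d(o,p)\to t$ as $d(o,p)\to\infty$. So $\Phi_t$ has minimizers, and they are exactly the Huber means.

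Let $b$ be one of them. The maps $\Log_b$ and $\psi_t$ are $1$-Lipschitz, so
\[
d(o,b)\wedge t=\big|\E[\psi_t(\Log_bo)-\psi_t(\Log_bX)]\big|\le\E[R\wedge2t]\le2L(t).
\]
Choose $t_0$ such that $2L(t)<t/2$ and $\PP(R<t/2)>0$ for all $t\ge t_0$. For these $t$ we get $d(o,b)\le2L(t)<t/2$. On the open ball of radius $t/2$ about $o$, we have $\rho_t(d(\cdot,X))=\frac12d^2(\cdot,X)$ whenever $R<t/2$. Thus $\Phi_t$ is strictly convex on that ball, and $b$ is unique. Finally, $b_t$ is locally bounded in $t$ and its defining equation is jointly continuous in $(t,b)$, so uniqueness gives continuity.
\end{proof}

\section{Proofs of Lemma \ref{lem:key} and Theorem \ref{thm:exact}, with auxiliary results}\label{app:exact}

We first show that the second derivative of the squared distance changes by a bounded factor along a geodesic segment of unit length. Bounding a third derivative by a multiple of the second, through moments of a finite distribution, is a device used by \citet{bach} and, for Kempf--Ness functions, by \citet{burgisser}. A different property of the squared distance, self-concordance, is proved by \citet{hirai}.

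\begin{lemma}\label{lem:stable}
There is a constant $C_0\ge1$, depending only on $M$, such that for every $x\in M$ and every unit-speed geodesic $\gamma$, the function $f(s)=\frac12d^2(\gamma(s),x)$ satisfies
\[
C_0^{-1}f''(0)\le f''(s)\le C_0f''(0)\qquad(|s|\le1).
\]
\end{lemma}

\begin{proof}
\emph{Pinched manifolds.} Let $r(s)=d(\gamma(s),x)$. If $r(0)\le2$, then $1\le f''\le1+3\kappa$ on $[-1,1]$ by \eqref{eq:hess}. Otherwise $r(s)\ge1$ and $r(s)/r(0)\in[1/2,3/2]$ on $[-1,1]$. Put $w=1-(r')^2$. Hessian comparison gives $0\le r''\le\kappa\coth(\kappa r)\,w$, so $|w'|\le2\kappa\coth(\kappa)\,w$. By Gronwall's inequality, each of $w(s)$ and $w(0)$ is at most a fixed multiple of the other. By \eqref{eq:hess}, $f''$ is comparable to $1+rw$, and the claim follows.

\emph{Positive-definite matrices.} Consider a geodesic of any speed in $\mathrm{Sym}^+(N)$. After an isometry it is $\gamma(s)=e^{sD}$ with $D=\operatorname{diag}(\delta_1,\ldots,\delta_N)$, and its speed is $\|D\|_F$. Then $f(s)=\frac12\sum_jl_j(s)^2$, where the $e^{l_j(s)}$ are the eigenvalues of $x^{-1}e^{sD}$. Let $\phi(\tau)=\log(1+e^\tau)$. Since $\phi''>0$ and $\int\phi''=1$, Taylor's formula and Tonelli's theorem give
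\[
\tfrac12l^2=\int_{\mathbb R}\{\phi(\tau+l)-\phi(\tau)-l\phi'(\tau)\}\,d\tau\qquad(l\in\mathbb R).
\]
The sum $\sum_jl_j(s)$ is affine in $s$. Hence $f=\int_{\mathbb R}h_\tau\,d\tau$, where $h_\tau\ge0$ differs by an affine function of $s$ from
\[
\log\det(I_N+e^\tau x^{-1}e^{sD})=\log\sum_{J\subset\{1,\ldots,N\}}e^{\tau|J|}\det\{(x^{-1})_{JJ}\}\,e^{s\delta_J},
\qquad\delta_J=\sum_{j\in J}\delta_j .
\]
All principal minors of $x^{-1}$ are positive. So $h_\tau''(s)$ and $h_\tau'''(s)$ are the variance and the third central moment of a probability distribution on the numbers $\delta_J$. These numbers lie in an interval of length $\omega=\sum_j|\delta_j|\le\sqrt N\|D\|_F$. It follows that $|h_\tau'''|\le\omega h_\tau''$, and so
\[
h_\tau''(s)\le e^{\omega|s-s'|}h_\tau''(s')\qquad(s,s'\in\mathbb R).
\]
The second difference $h_\tau(s+\epsilon)-2h_\tau(s)+h_\tau(s-\epsilon)$ equals $\int(\epsilon-|\sigma|)_+h_\tau''(s+\sigma)\,d\sigma$, so it satisfies the same inequality. Integrate in $\tau$, divide by $\epsilon^2$ and let $\epsilon\to0$. This gives $f''(s)\le e^{\omega|s-s'|}f''(s')$.

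\emph{Symmetric spaces.} The manifold $M$ is a product of a Euclidean space and irreducible symmetric spaces of non-compact type. After a rescaling of its metric, each irreducible factor is isometric to a totally geodesic submanifold of some $\mathrm{Sym}^+(N)$ \citep[Section 2.6]{eberlein}. The function $f$ is the sum of the corresponding functions on the factors, and each component of $\gamma$ has speed at most one. The Euclidean term has a constant second derivative, and the previous paragraph applies to the other terms.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $\mathcal F=\frac12\sum_id^2(\cdot,x_i)$. It is convex, and its gradient at $p$ is $-g$. Write $r=d(\mu_n,p)$.

(a) The function $\varphi(s)=\mathcal F(\Exp_p(sv))$ has $\varphi'(0)=-\ip gv$ and $\varphi'(r)=0$. By Lemma~\ref{lem:stable},
\[
\ip gv=\int_0^r\varphi''(s)\,ds\ge C_0^{-1}(r\wedge1)\cH(v).
\]

(b) Take $s=C_0^{-1}\{1\wedge(\ip gu/\cH(u))\}\le1$. Convexity, the minimality of $\mu_n$ and Lemma~\ref{lem:stable} give
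\[
-|g|r\le\mathcal F(\mu_n)-\mathcal F(p)\le\mathcal F(\Exp_p(su))-\mathcal F(p)
\le-s\ip gu+\tfrac12C_0s^2\cH(u)\le-\tfrac12s\ip gu .\qedhere
\]
\end{proof}

Part (a) of the next lemma is the classical relative stability of positive sums \citep[Section VII.7]{feller}. Part (b) makes the negligibility of the largest term \citep{breiman,obrien} uniform in the base point.

\begin{lemma}\label{lem:rel}
Let the $X_i$ be i.i.d., put $R_i=d(o,X_i)$, and assume \eqref{eq:SV}.
\begin{enumerate}
\item[(a)] If $n,t\to\infty$ with $nL(t)/t\to1$, then
\[
t^{-1}\max_{i\le n}R_i\toP0,\qquad nt^{-2}\,\E(R\wedge t)^2\to0,\qquad t^{-1}\Big(n+\sum_{i\le n}R_i\Big)\toP1 .
\]
\item[(b)] Put $S_p=n+\sum_{i\le n}d(p,X_i)$. Then $\sup_{p\in M}\max_{i\le n}d(p,X_i)/S_p\toP0$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $0<\epsilon\le1$, condition \eqref{eq:SV} and $L(\epsilon t)\le L(t)$ give $n\PP(R>\epsilon t)\to0$. This proves the first claim. The second follows from $n\E(R\wedge t)^2\le\epsilon t\,nL(t)+t^2n\PP(R>\epsilon t)$. The third follows from Chebyshev's inequality, because $n+\sum_i(R_i\wedge t)$ has mean $nL(t)$.

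(b) For every $n$ there is a $t\ge n$ with $nL(t)=t$, so (a) gives $\max_iR_i/S_o\toP0$. Choose $r_0$ with $\PP(R\le r_0)>1/2$. With probability tending to one, at least half of the $R_i$ are at most $r_0$. On this event, for every $p$, we have $S_p\ge\frac n2\{d(o,p)-r_0\}$ and $S_p\ge n$. Hence $nd(o,p)\le(2+r_0)S_p$ and $S_o\le(3+r_0)S_p$. Therefore
\[
\frac{\max_id(p,X_i)}{S_p}\le(3+r_0)\Big(\frac{\max_iR_i}{S_o}+\frac1n\Big).\qedhere
\]
\end{proof}

The necessity of \eqref{eq:crit} depends on a one-sided estimate that holds however large the extreme observations are.

\begin{lemma}\label{lem:side}
For $0<c\le C$ there are $\beta>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $t>0$, let $Y_1,\ldots,Y_n$ be i.i.d.\ in $\mathbb R^k$, put $Z_i=\psi_t(Y_i)$, and let $u$ be a unit vector. If
\[
\E Z_1=0,\qquad n\E|Z_1|^2\le Ct^2,\qquad n\E\ip{Z_1}u^2\ge ct^2,
\]
then $\PP\{\sum_i\ip{Y_i}u\ge\beta T\}\ge\beta$, where $T=t+\sum_i|Y_i-Z_i|$.
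\end{lemma}

\begin{proof}
By scaling, let $t=1$. The sum $S=\sum_i\ip{Z_i}u$ has $\E S=0$, $c\le\E S^2\le C$ and $\E S^4\le C+3C^2$. By H\"older's inequality, $2\E S_+=\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}$. The Paley--Zygmund inequality for $S_+$ then gives $\PP(S\ge\rho)\ge\rho$ for some $\rho=\rho(c,C)>0$. Choose $\beta>0$ and $n_0\ge2C$ such that
\[
\beta\le e^{-2C}\rho/2,\qquad C\big(\beta+2\sqrt{C/n_0}\big)\le\rho^2/4 .
\]

Call $y$ \emph{bad} if $|y|>1$ and $\ip yu<\beta|y|$. The probability $\pi$ that $Y_1$ is bad is at most $\E|Z_1|^2\le C/n\le1/2$. Replace each bad $Y_i$ by an independent draw from the law of $Y_1$ conditioned on not being bad, and let $S'$ be the resulting value of $S$. The new sample has the law of the original one conditioned on having no bad entry. A removed term of $S$ is less than $\beta$, and an inserted term has mean absolute value at most $2\E|Z_1|\le2\sqrt{C/n}$. Thus
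\[
\E(S-S')_+\le n\pi\big(\beta+2\sqrt{C/n}\big)\le\rho^2/4,
\]
and Markov's inequality gives $\PP(S'\ge\rho/2)\ge\rho/2$. Consequently
\[
\PP(S\ge\rho/2\text{ and no $Y_i$ is bad})\ge(1-\pi)^n\rho/2\ge e^{-2C}\rho/2\ge\beta .
\]
On this event, $\sum_i\ip{Y_i}u\ge\rho/2+\beta\sum_i|Y_i-Z_i|\ge\beta T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Given $n$ and $t\ge t_0$, we work in $T_{b_t}M$ and write $\Sigma,A,\alpha,\eta$ without the argument $t$. Put
\[
Y_i=\Log_{b_t}X_i,\qquad Z_i=\psi_t(Y_i),\qquad W_i=Y_i-Z_i,\qquad g=\sum_{i\le n}Y_i .
\]
Then $\E Z_i=0$ and $W_i=|W_i|Z_i/t$. Since $q$ is positively homogeneous in its first argument,
\[
Q(u):=n|u|^2+\sum_iq(Y_i,u)=Q_1(u)+\sum_iq(W_i,u),\qquad Q_1(u):=n|u|^2+\sum_iq(Z_i,u).
\]
We have $\E Q_1=nA$. By \eqref{eq:hess}, $Q$ is comparable to $\cH=\sum_iH_{b_t,X_i}$. So Lemma~\ref{lem:key} holds with $Q$ in place of $\cH$, with other constants. We also use that
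\begin{equation}\label{eq:split}
|z|^2=\ip zu^2+|z|\,q(z,u)\le\ip zu^2+t\,q(z,u)\qquad(|z|\le t,\ |u|=1).
\end{equation}
Let $\ell=1+\E|Z_1|$. By Proposition~\ref{prop:huber}, $\alpha$ is continuous in $t$, and
\begin{equation}\label{eq:ell}
1\le\alpha\le A(u)\le\ell\le3L(t)=o(t)\qquad(|u|=1).
\end{equation}
For a positive random variable $T$, the notation $\xi=o_{\PP}(T)$ means $\xi/T\toP0$, and $\xi=O_{\PP}(T)$ means that $\xi/T$ is tight.

\medskip\noindent\textbf{Step 1: a bound under \eqref{eq:crit}.}
Assume \eqref{eq:crit}. We claim that along any sequence of pairs $(n,t)$ with $t\to\infty$ and $n\alpha(t)/t\to K\in(0,\infty)$,
\begin{equation}\label{eq:claim}
\limsup\PP\{d(\mu_n,b_t)>\epsilon\}\le4k/K\qquad\text{for every }\epsilon>0.
\end{equation}
Note that $n\to\infty$ by \eqref{eq:ell}. Also \eqref{eq:SV} holds, because $t^2\PP(R>2t)\le\tr\Sigma\le3k\eta\, tL(t)$.

Let $B_i$ be the operator of the form $q(Z_i,\cdot)$, and let $\tilde B_i=A^{-1/2}B_iA^{-1/2}$. Then $0\preceq\tilde B_i\preceq(t/\alpha)\Id$ and $\E\tilde B_i\preceq\Id$, so
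\[
\E\Big\|\frac1n\sum_i(\tilde B_i-\E\tilde B_i)\Big\|_F^2\le\frac{\E\tr\tilde B_1^2}n\le\frac{kt}{n\alpha}.
\]
Hence the event $\mathcal G=\{Q_1\succeq nA/2\}$ satisfies $\limsup\PP(\mathcal G^c)\le4k/K$.

Let $\xi=|A^{-1/2}\sum_iZ_i|$, so that $\E\xi^2=n\tr(A^{-1}\Sigma)\le nk\eta t$. On $\mathcal G$, every unit vector $u$ satisfies
\begin{equation}\label{eq:bulk}
\frac{\sum_i\ip{Z_i}u}{Q(u)}\le\frac{2\xi}{n\sqrt{A(u)}}\le\frac{2\xi}{n\sqrt\alpha}.
\end{equation}
The right side has second moment at most $4k\eta t/(n\alpha)$, which tends to zero.

It remains to treat the $W_i$, which vanish outside $\mathcal I=\{i\le n:|Y_i|>t\}$. Let $e$ be a unit vector with $A(e)=\alpha$, and fix $0<\delta<1/4$. We distinguish two kinds of unit vectors $u$.

Suppose first that $1-\ip ue^2\le\delta^2$. We have $\E\sum_i\ip{Z_i/t}e^2\le n\eta\alpha/t\to0$. So, with probability tending to one, $|\ip{Z_i/t}e|\le\delta$ for all $i$. On that event $|\ip{Z_i/t}u|\le2\delta$ for all $i$ and all such $u$. Hence $\ip{W_i}u\le2\delta|W_i|$ and $q(W_i,u)\ge\frac34|W_i|$, which gives
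\begin{equation}\label{eq:near}
\sum_i\ip{W_i}u\le3\delta\,Q(u).
\end{equation}

Suppose next that $1-\ip ue^2>\delta^2$. The operator $\ell\,\Id-A$ is positive semi-definite with trace $\ell-1$, and $e$ is an eigenvector for its largest eigenvalue. Its other eigenvalues are therefore at most $\ell/2$. It follows that $A(u)\ge\delta^2\ell/2$, so
\begin{equation}\label{eq:far}
Q(u)\ge\delta^2n\ell/4\qquad\text{on }\mathcal G .
\end{equation}
By \eqref{eq:split} with $u=e$, we have $\E|Z_1|^2\le(1+\eta)t\alpha$. Thus $\E|\mathcal I|\le n\E|Z_1|^2/t^2$ is bounded. Lemma~\ref{lem:rel}(b) now gives
\[
\sum_i|W_i|\le|\mathcal I|\max_i|Y_i|=o_{\PP}\Big(n+\sum_i|Z_i|+\sum_i|W_i|\Big).
\]
The last sum can be absorbed in the left side, and $n+\sum_i|Z_i|$ has mean $n\ell$. So $\sum_i|W_i|=o_{\PP}(n\ell)$.

Together with \eqref{eq:bulk}, \eqref{eq:near} and \eqref{eq:far}, this shows that $\max_{|u|=1}\ip gu/Q(u)\le3\delta+o_{\PP}(1)$ on $\mathcal G$. Since $\delta$ is arbitrary, Lemma~\ref{lem:key}(a) proves \eqref{eq:claim}.

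\medskip\noindent\textbf{Step 2: sufficiency in (i).}
Fix $K>0$. By continuity and \eqref{eq:ell}, for large $n$ the equation $n\alpha(t)=Kt$ has a solution $t_n(K)\ge t_0$, and every solution is at least $n/K$. Put $c_n=b_{t_n(8k)}$. For $K>8k$, the bound \eqref{eq:claim} shows that the events $\{d(\mu_n,c_n)\le\epsilon\}$ and $\{d(\mu_n,b_{t_n(K)})\le\epsilon\}$ intersect for all large $n$. Hence the non-random distance $d(c_n,b_{t_n(K)})$ is eventually at most $2\epsilon$, and
\[
\limsup_n\PP\{d(\mu_n,c_n)>3\epsilon\}\le4k/K .
\]
Letting $K\to\infty$ gives $d(\mu_n,c_n)\toP0$.

\medskip\noindent\textbf{Step 3: necessity in (i).}
Suppose that $d(\mu_n,c_n)\toP0$ for some non-random $c_n$, but that \eqref{eq:crit} fails. Then there are $\delta>0$, a sequence $t\to\infty$ and unit vectors $u=u_t$ with $\Sigma(u)\ge\delta tA(u)$. Along this sequence put $n=\lceil t^2/\Sigma(u)\rceil$. Since $\Sigma(u)\le t\ell=o(t^2)$, we have $n\to\infty$. Using \eqref{eq:split}, we obtain
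\begin{equation}\label{eq:scales}
t^2\le n\Sigma(u)\le2t^2,\qquad nA(u)\le2t/\delta,\qquad n\E|Z_1|^2\le2(1+1/\delta)t^2 .
\end{equation}
Let $T=t+\sum_i|W_i|$. By \eqref{eq:scales}, $|\sum_iZ_i|$ and $Q_1(u)$ are $O_{\PP}(t)$. Therefore $|g|$ and $Q(u)$ are $O_{\PP}(T)$. By Lemma~\ref{lem:side}, $\ip gu\ge\beta T$ with probability at least $\beta$, for a fixed $\beta>0$. Lemma~\ref{lem:key}(b) then yields an $\epsilon_0>0$ with $\PP\{d(\mu_n,b_t)\ge2\epsilon_0\}\ge\beta/2$ eventually. Hence $d(c_n,b_t)\ge\epsilon_0$ eventually.

Let $w$ be the non-random unit vector at $b_t$ pointing to $c_n$. Let $v$ be the unit vector pointing to $\mu_n$, with $v=w$ if $\mu_n=b_t$. As $\Log_{b_t}$ is $1$-Lipschitz, $|v-w|\le2d(\mu_n,c_n)/\epsilon_0\toP0$. With probability tending to one, $d(\mu_n,b_t)\ge\epsilon_0/2$. On that event Lemma~\ref{lem:key}(a) gives, for a constant $c>0$,
\begin{equation}\label{eq:push}
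0\le c\,Q(v)\le\ip gv=\ip gw+o_{\PP}(T).
\end{equation}
If $n\Sigma(w)/t^2$ were bounded away from zero along a subsequence, Lemma~\ref{lem:side} for the vector $-w$ would contradict \eqref{eq:push}. So $n\Sigma(w)=o(t^2)$, and
\[
\sum_i\ip{Z_i}w=o_{\PP}(t),\qquad\sum_i\ip{Z_i}w^2=o_{\PP}(t^2).
\]
Moreover, $\sum_i|\ip{W_i}w|\le T\max_i|\ip{Z_i}w|/t=o_{\PP}(T)$. Thus $\ip gw=o_{\PP}(T)$, and \eqref{eq:push} gives
\begin{equation}\label{eq:small}
Q(v)=o_{\PP}(T).
\end{equation}

On the other hand, let $V=t^{-2}\sum_i|Z_i|^2$, which is $O_{\PP}(1)$ by \eqref{eq:scales}. Then
\[
\sum_i\ip{Z_i}v^2\le2\sum_i\ip{Z_i}w^2+2|v-w|^2t^2V=o_{\PP}(t^2).
\]
By \eqref{eq:split} and the identity $q(W_i,v)=|W_i|(1-\ip{Z_i}v^2/t^2)$,
\[
Q(v)\ge tV+\sum_i|W_i|-o_{\PP}(T).
\]
The variable $V$ is a sum of independent terms in $[0,1]$, and $\E V\ge1$. So $\E V^2\le2(\E V)^2$, and the Paley--Zygmund inequality gives $\PP(V\ge1/2)\ge1/8$. On that event $Q(v)\ge T/2-o_{\PP}(T)$. This contradicts \eqref{eq:small} and proves (i).

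\medskip\noindent\textbf{Step 4: proof of (ii).}
If \eqref{eq:crit} holds and $b_t\to\mu$, then $\mu_n\toP\mu$ by Step 2. Conversely, let $\mu_n\toP\mu$. Step 3 gives \eqref{eq:crit}. For any sequence $t\to\infty$, take $n=\lceil8kt/\alpha(t)\rceil$. By \eqref{eq:claim}, the events $\{d(\mu_n,b_t)\le\epsilon\}$ and $\{d(\mu_n,\mu)\le\epsilon\}$ eventually intersect. Hence $b_t\to\mu$.
\end{proof}

\section{Proofs of Theorems \ref{thm:indep} and \ref{thm:rank}}\label{app:rank}

Let $X_1',\ldots,X_n'$ be independent with finite second moments, and form $g$ and $\cH$ from them at a non-random point $p$. By \eqref{eq:hess}, $\|H_{p,x}-\Id\|_F^2\le k\kappa^2d^2(p,x)$. Therefore
\begin{equation}\label{eq:var}
\E|g-\E g|^2\le\sum_i\E\, d^2(p,X_i'),\qquad
\E\|\cH-\E\cH\|_F^2\le k\kappa^2\sum_i\E\, d^2(p,X_i').
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:indep}]
(i) Outside an event of probability at most $\sum_i\PP\{d(o,X_i)>t_n\}$, the sample equals the truncated sample. Form $g$ and $\cH$ from the truncated sample at $p=m_n$. The minimality of $m_n$ gives $\E g=0$ and $\sum_i\E\, d^2(m_n,\overline X_{n,i})\le V_n$. By \eqref{eq:var}, the inequalities
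\[
\|\cH-\E\cH\|_F\le\Lambda_n/2,\qquad|g|\le\epsilon\Lambda_n/(2C_0)
\]
both hold outside an event of probability at most $4(k\kappa^2+C_0^2\epsilon^{-2})V_n/\Lambda_n^2$. When they hold, $\cH\succeq(\Lambda_n/2)\Id$, and Lemma~\ref{lem:key}(a) places the mean of the truncated sample within distance $\epsilon$ of $m_n$.

(ii) By symmetry, we may write $\Log_\mu X_i=\varepsilon_iy_i$, where the $\varepsilon_i$ are independent fair signs, independent of the random vectors $y_i$. Condition on the $y_i$, and put $g=\sum_i\varepsilon_iy_i$ and $\Gamma(u)=\sum_i\ip{y_i}u^2$. The vector $g$ lies in the range of $\Gamma$. Write $g=\Gamma^{1/2}\zeta$ with $\zeta$ in that range. The conditional mean of $|\zeta|^2$ is the rank of $\Gamma$, which is at most $k$. Since $\ip gu\le|\zeta|\,\Gamma(u)^{1/2}$, Lemma~\ref{lem:key}(a) gives $d(\mu_n,\mu)\wedge1\le C_0|\zeta|\Delta_n$. This proves sufficiency.

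Now let $M$ be pinched, and put $Q(u)=n+\sum_iq(y_i,u)$ for $|u|=1$. By \eqref{eq:hess}, $\Delta_n$ is comparable to $\Delta_n'=\max_{|u|=1}\Gamma(u)^{1/2}/Q(u)$, which does not depend on the signs. Fix $\delta>0$ and values of the $y_i$ for which $\Delta_n'\ge\delta$. Let $u$ attain the maximum, and put $\sigma^2=\Gamma(u)$ and $s^2=\sum_i|y_i|^2$. Then $Q(u)\le\sigma/\delta$, and
\[
s^2=\sigma^2+\sum_i|y_i|\,q(y_i,u)\le s\sigma+sQ(u),
\]
so $s\le(1+1/\delta)\sigma$. The fourth moment of $\ip gu$ over the signs is at most $3\sigma^4$. By the Paley--Zygmund inequality and symmetry, $\ip gu\ge\sigma/2$ with conditional probability at least $3/32$. Also $|g|>8s$ with conditional probability at most $1/64$. By Lemma~\ref{lem:key}(b), there is an $\epsilon>0$, depending only on $\delta$ and $M$, such that
\[
\PP\{d(\mu_n,\mu)\ge\epsilon\}\ge\tfrac5{64}\,\PP(\Delta_n'\ge\delta).
\]
This proves necessity.
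\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
\textbf{First implication.} Let $t_n=\sup\{t:n\lambda(t)\ge t\}$. Since $1\le\lambda(t)=o(t)$, we have $n\le t_n<\infty$. Since $\lambda$ is non-decreasing, $n\lambda(t_n)=t_n$. The hypothesis gives $n\PP(R>t_n)\to0$, so we may replace the sample by its truncation at distance $t_n$ from $\mu$. It also gives
\[
\E(R\wedge t)^2=2\int_0^ts\,\PP(R>s)\,ds=o(t\lambda(t)),
\]
so $n\E[R^21_{R\le t_n}]=o(t_n^2)$. For the truncated sample at $p=\mu$, we have $|\E g|\le nF(t_n)=o(t_n)$ and $\E\cH\succeq n\lambda(t_n)\Id=t_n\Id$. By \eqref{eq:var}, $|g|=o_{\PP}(t_n)$, and $\cH\succeq(t_n/2)\Id$ with probability tending to one. Lemma~\ref{lem:key}(a) gives $\mu_n\toP\mu$.

\medskip\noindent\textbf{Second implication.} Let $\mu_n\toP\mu$ and $R_i=d(\mu,X_i)$. The equation $\sum_i\Log_{\mu_n}X_i=0$ implies $d(\mu_n,X_j)\le\sum_{i\ne j}d(\mu_n,X_i)$. By the triangle inequality,
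\begin{equation}\label{eq:jump}
n\,d(\mu_n,\mu)\ge R_j-\sum_{i\ne j}R_i\qquad(1\le j\le n).
\end{equation}
Suppose that $t\,\PP(R>t)\ge\delta L(t)$ along a sequence $t\to\infty$, for some $\delta>0$. Take $n=\lfloor t/(4L(t))\rfloor$, which tends to infinity. Markov's inequality for $\sum_{i\ne j}(R_i\wedge t)$ shows that $\sum_{i\ne j}R_i<t/2$ with probability at least $1/2$. The $n$ events $\{R_j>t,\ \sum_{i\ne j}R_i<t/2\}$ are disjoint. Their union has probability at least $n\PP(R>t)/2$, which is eventually at least $\delta/16$. On the union, \eqref{eq:jump} gives $d(\mu_n,\mu)\ge t/(2n)\ge2$. This contradiction proves \eqref{eq:SV}.

Now let $t\to\infty$ and $n=\lceil t/L(t)\rceil$, and form $g$ and $\cH$ from the full sample at $\mu$. By \eqref{eq:hess} and Lemma~\ref{lem:rel}(a), $\max_{|u|=1}\cH(u)\le n+\kappa\sum_iR_i=O_{\PP}(t)$. Lemma~\ref{lem:key}(b), with $u=g/|g|$ when $g\ne0$, then shows that $|g|=o_{\PP}(t)$. Lemma~\ref{lem:rel}(a) and Chebyshev's inequality also give
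\[
\big|g-n\E[\Log_\mu X\,1_{R\le t}]\big|=o_{\PP}(t).
\]
Hence $|\E[\Log_\mu X\,1_{R\le t}]|=o(t/n)=o(L(t))$. With \eqref{eq:SV}, this proves $F(t)/L(t)\to0$.

Under non-degeneracy, $F/L\to0$ implies $F/\lambda\to0$, so the three statements are equivalent.
\end{proof}

\section{Technical details for the examples, and proof of Corollary \ref{cor:conj}}\label{app:ex}

\paragraph{Example \ref{ex:polar}.}
We use standard facts from \citet[Chapters IV and V]{helgason}. Complete totally geodesic submanifolds through $\mu$ correspond to Lie triple systems in $T_\mu M$. So $M'$ exists and is itself a non-compact symmetric space. It is closed and convex, and hence contains $\mu_n$. We may therefore assume that $M'=M$. Since $\E U=0$, we have $F(t)=t\,\PP(R>t)$.

Suppose that $M$ has no Euclidean factor. Let $J_U=-\mathrm{Riem}(\cdot,U)U$ be the Jacobi operator, with the sign chosen so that $0\preceq J_U\preceq\kappa^2\Id$. The Jacobi equation has constant coefficients in a parallel frame, which gives
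\begin{equation}\label{eq:jacobi}
H_{\mu,\Exp_\mu(rU)}=rJ_U^{1/2}\coth(rJ_U^{1/2})\succeq rJ_U^{1/2}\succeq(r/\kappa)J_U ,
\end{equation}
where $s\coth s$ is read as $1$ at $s=0$. We claim that $\E J_U$ is positive definite. If $\E J_U(u)=0$, then the Lie bracket $[U,u]$ vanishes almost surely. The tangent vectors that commute with $u$ form a Lie triple system, so by minimality they fill $T_\mu M$. The Ricci curvature then vanishes at $u$. It is negative definite in the absence of a Euclidean factor, so $u=0$.

By \eqref{eq:jacobi} and independence, $\lambda(t)\ge\max\{1,c\,\E[R1_{R\le t}]\}$ for some $c>0$. Since $L(t)=1+\E[R1_{R\le t}]+t\,\PP(R>t)$, condition \eqref{eq:SV} implies $F(t)/\lambda(t)\to0$. Theorem~\ref{thm:rank} now gives the first equivalence.

Suppose instead that $M$ has a Euclidean factor, and let $U_0$ be the component of $U$ in it. By minimality, $\PP(|U_0|>c)>0$ for some $c>0$. The Euclidean component of $\mu_n$ is an arithmetic mean of copies of $RU_0$. If $\mu_n\toP\mu$, then \eqref{eq:KF}, applied to each coordinate, gives $t\,\PP(R|U_0|>t)\to0$. Since $\PP(R|U_0|>t)\ge\PP(|U_0|>c)\,\PP(R>t/c)$, it follows that $t\,\PP(R>t)\to0$. The converse follows from Theorem~\ref{thm:rank} and $\lambda\ge1$.

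\begin{proof}[Proof of Corollary \ref{cor:conj}]
Theorem~\ref{thm:rank} shows that \eqref{eq:SV} is necessary. For sufficiency, write $M=\mathbb R^j\times M''$ with $j\ge0$, where $M''$ has no Euclidean factor. As $M$ is not flat, $M''$ is not a point. Take $U$ independent of $R$ and uniform on the unit vectors at $\mu$ tangent to $M''$. Then $X=\Exp_\mu(RU)$ is geodesically symmetric about $\mu$, and the first case of Example~\ref{ex:polar} applies.
\end{proof}

\paragraph{Example \ref{ex:cauchy}.}
Here $b_t=\mu$, and $ct\le\E(R\wedge t)^2\le Ct$ for large $t$, with constants $0<c\le C$. The continuous functions $A_t(u)$ increase to $1+\E[R\sin^2\theta_u]$ on the unit sphere. If this limit is infinite for every $u$, then $\alpha(t)\to\infty$ by compactness, and $\eta(t)\le C/\alpha(t)\to0$. If the limit is finite for some $u$, then $\E[(R\wedge t)^2\sin^2\theta_u]=o(t)$ by dominated convergence. So $\Sigma_t(u)\ge ct/2$ for large $t$, while $A_t(u)$ is bounded, and \eqref{eq:crit} fails.

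In the planar example, $\Theta\to0$ as $R\to\infty$ and $\E R=\infty$. So the expectation is infinite unless $u=\pm(1,0)$. For these $u$, it is infinite exactly when $\int_e^\infty r^{-1}(\log r)^{-2\gamma}\,dr=\infty$, that is, when $\gamma\le1/2$.

\paragraph{Example \ref{ex:conformal}.}
Let $D=d(o,\mu)$ and $Y=\Log_\mu X$, and keep $L(t)=1+\E[R\wedge t]$ with $R=d(o,X)$. The rays from $o$ and from $\mu$ to $\xi$ stay within distance $D$ of each other at equal times. Since $\Log_\mu$ is $1$-Lipschitz, $|Y-RU_\mu|\le D$. Hence
\[
\E\big|Y1_{|Y|\le t}-RU_\mu1_{R\le t}\big|\le D+(t+D)\,\PP(R>t-D)=o(L(t)),
\]
by \eqref{eq:SV} and $L(t)\to\infty$. The vector $U_\mu$ is centered and independent of $R$, so $F(t)=o(L(t))$, where $F$ is computed at $\mu$. The function $q(\cdot,u)$ is Lipschitz, uniformly over unit vectors $u$. So, uniformly in $u$,
\[
\E[q(Y,u)1_{|Y|\le t}]=\E[R1_{R\le t}]\;\E\, q(U_\mu,u)+o(L(t)).
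\]
Here $\E[R1_{R\le t}]\sim L(t)$, and $\min_{|u|=1}\E\, q(U_\mu,u)>0$ because $U_\mu$ has no atoms. By \eqref{eq:hess}, $\liminf\lambda(t)/L(t)>0$. Thus $F/\lambda\to0$, and Theorem~\ref{thm:rank} applies.

\paragraph{Example \ref{ex:gauss}.}
Take $o=I_N$ and $t_n=\infty$, so that $m_n=I_N$. The direction of $G_i$ is uniform and independent of its norm. By \eqref{eq:jacobi} and the positive definiteness of $\E J_U$, we have $\Lambda_n\ge c\sum_{i\le n}i^{\gamma/2}\ge c'n^{1+\gamma/2}$ for some $c,c'>0$. Also $V_n\le Cn^{1+\gamma}$. Hence $V_n/\Lambda_n^2=O(1/n)$, which gives the stated bound. Finally, the conditions of \citet{leejung} imply $n^{-1}\sum_{i\le n}i^{\gamma/2}G_i\toP0$, by truncation and Chebyshev's inequality. This Gaussian vector has variance of order $n^{\gamma-1}$, so those conditions fail for $\gamma\ge1$.

\end{document}
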